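# A Short Convergence Proof for the Linearization Method for Nondegenerate Variational Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson showed that a linearization method for variational conditions converges locally and Q-superlinearly to a solution at which the constraints are nondegenerate and a certain normal map is a homeomorphism. We give a short proof of this theorem that uses no implicit-function theorem and no sensitivity theory. Near the solution, a step of the method is a linear equation on one fixed finite union of polyhedral cones. A single inequality on that set, obtained by compactness, gives the existence of the step, its local uniqueness, the control of its multiplier, and the rate of convergence. The proof needs one derivative fewer than Robinson assumed, and under his smoothness assumptions it gives Q-quadratic convergence.

**Key words:** Linearization method, Nondegeneracy, Polyhedral cone, Variational condition

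## 1. Introduction

This paper gives an elementary convergence proof for the method that Robinson [10] proposed for the variational condition

$$0\in f(x)+N_S(x), \tag{1.1}$$

in which

$$S=\{x\in P\cap X_0 \mid h(x)\in Q\}. \tag{1.2}$$

Here $P\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ are polyhedral convex sets, $X_0\subset\mathbb R^n$ is open, and $f$ and $h$ map $X_0$ into $\mathbb R^n$ and $\mathbb R^m$. The set $S$ may be nonconvex. Tangent cones $T_S(x)$ and normal cones $N_S(x)$ are those of [12, Chapter 6], with $N_S(x)=\emptyset$ for $x\notin S$.

The main result of [10], Theorem 4.3 there, states that the method is locally well defined and Q-superlinearly convergent if $f$ is $C^2$, $h$ is $C^3$, and the solution satisfies the nondegeneracy and normal-map conditions recalled below. Its proof applies the sensitivity theory of [9] to the subproblems. It then computes the derivatives of their solutions and multipliers and finds that both vanish.

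The shortest alternative that we can assemble from the literature is to add a slack variable, recognize the method as Josephy's Newton method [4], and verify strong regularity [8] on the critical cone as in [2, Section 2E]. Written out, that argument needs:

1. the reduction lemma for polyhedral normal cones, and an elimination of the multipliers;
2. the Lipschitz continuity of single-valued polyhedral maps;
3. the local perturbation theorem for strongly regular generalized equations, and the Newton theorem built on it;
4. a continuity argument for the multipliers, because [10] asserts uniqueness with only $x$ restricted to a neighborhood.

Our proof keeps the first item and proves the reduction lemma without an analysis of faces or active sets. It replaces the other three by Lemma 4.1, a global statement about linear maps whose proof takes a few lines. Outside calculus and the contraction principle, we quote only basic facts about convex sets and the Lagrange multiplier rule.

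Several of the ideas are old. The Newton interpretation goes back to [4], and the contraction in Lemma 4.1 is that of [8] without its localization. The weaker smoothness requirement and the quadratic rate would also follow from that theory. Lewis and Wylie [5] take a related geometric view of Newton methods, for intersecting manifolds. The link between injectivity and stability that we use is familiar for finite unions of subspaces; compare [6]. The contribution here is to apply it to the graph of a normal-cone map and to derive the whole analysis from the resulting inequality.

For optimization problems, convergence proofs under second-order sufficient conditions appear in [1, 13] and, recently, [7]. Those results do not cover the present theorem, in which $f$ need not be a gradient and no positivity is assumed.

Section 2 states the hypotheses, and Section 3 rewrites a step of the method as a linear equation. Section 4 proves convergence, and Section 5 returns to the example of [10].

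## 2. Review of nondegeneracy

This section lists the facts that we quote and then states the hypotheses of [10]. Vectors are columns, norms are Euclidean, $B^\circ$ is the polar of a cone $B$, and $\operatorname{lin}B$ is its lineality space.

A convex cone is polyhedral if and only if it is finitely generated [11, Theorem 19.1]. Thus sums and polars of polyhedral convex cones are polyhedral, and in particular closed. Let $B$ be defined by finitely many inequalities $\langle a_i,\cdot\rangle\le\alpha_i$, and let $b\in B$. Then $N_B(b)$ is generated by the $a_i$ that are active at $b$, its polar is $T_B(b)$, and $B-b$ is a subset of $T_B(b)$ that coincides with it near the origin [12, 6.46 and 6.47]. The description by generators shows that for any affine map $g(\xi)=E\xi+e$,

$$N_{g^{-1}(B)}(\xi)=E^{\top}N_B(g(\xi)). \tag{2.3}$$

If $B$ is a cone, then

$$v\in N_B(u)\iff u\in B,\quad v\in B^\circ,\quad \langle v,u\rangle=0. \tag{2.4}$$

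There are three hypotheses. The first asks for one derivative fewer than [10] does.

**(A1)** *The point $x_*$ solves (1.1), and near $x_*$ the function $f$ is $C^1$ and $h$ is $C^2$.*

Put $y_*=h(x_*)$ and $A=h_x(x_*)$. The second hypothesis is *constraint nondegeneracy*.

**(A2)** $A[\operatorname{lin}T_P(x_*)]-\operatorname{lin}T_Q(y_*)=\mathbb R^m$.

Write

$$C=P\times Q,\qquad c_*=(x_*,y_*),\qquad \mathcal T=T_C(c_*),\qquad E\xi=(\xi,A\xi),\qquad G(\xi,\eta)=A\xi-\eta .$$

By (A2) there is an $m$-dimensional subspace $M\subset\operatorname{lin}\mathcal T$ with $GM=\mathbb R^m$. The inverse of $G|_M$ has the form $G^-b=(Rb,\,ARb-b)$ for an $n\times m$ matrix $R$, which is written $NG^-$ in [10]. With $qh_{xx}(x)$ standing for $\sum_i q_i\nabla^2h_i(x)$, define

$$q_*=-R^{\top}f(x_*),\qquad L=f_x(x_*)+q_*h_{xx}(x_*),\qquad K=\{\xi\mid E\xi\in\mathcal T,\ \langle f(x_*),\xi\rangle=0\}.$$

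Let $\Pi_K$ be the projector on $K$.

**(A3)** *The normal map $L_K(s)=L\Pi_K(s)+s-\Pi_K(s)$ is a homeomorphism of $\mathbb R^n$.*

We have $\xi=\Pi_K(s)$ exactly when $s-\xi\in N_K(\xi)$. Hence $s=\xi+a-L\xi$ matches the solutions of $L_K(s)=a$ one-to-one with those of

$$a\in L\xi+N_K(\xi). \tag{2.5}$$

All that we need from (A3) is that (2.5) has exactly one solution for each $a$.

It remains to see that $q_*$ is a multiplier. If $(p,q)\in M^\perp$, then $\langle p,Rb\rangle+\langle q,ARb-b\rangle=0$ for all $b$, so

$$q=R^{\top}(p+A^{\top}q)=R^{\top}E^{\top}(p,q). \tag{2.6}$$

In particular $E^{\top}$ is injective on $M^\perp$, which contains $N_C(c_*)=\mathcal T^\circ$. The multiplier rule [12, Theorem 6.14] states that $N_S(x_*)\subset E^{\top}N_C(c_*)$ provided that $E^{\top}$ annihilates no nonzero element of $N_C(c_*)$. It therefore applies and gives a vector $\nu_*$ with

$$\nu_*\in N_C(c_*),\qquad E^{\top}\nu_*=-f(x_*). \tag{2.7}$$

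By (2.6) its second component is $q_*$, and we write $\nu_*=(p_*,q_*)$.

## 3. The linearization method

This section recalls the method and rewrites its subproblem. Given $z'=(x',q')$, let

$$F(x,z')=f(x')+[f_x(x')+q'h_{xx}(x')](x-x'),\qquad H(x,z')=h(x')+h_x(x')(x-x').$$

The subproblem VI$(z')$ is

$$0\in F(x,z')+N_{S(z')}(x),\qquad S(z')=\{x\in P\mid H(x,z')\in Q\}. \tag{3.8}$$

By (2.3), $x$ solves it if and only if there are $y$, $p$, $q$ with

$$F(x,z')+p+h_x(x')^{\top}q=0,\qquad H(x,z')-y=0,\qquad (p,q)\in N_C(x,y). \tag{3.9}$$

We call $q$ a *multiplier* for $x$. The method replaces $z'$ by $z=(x,q)$ and repeats. Its target is $z_*=(x_*,q_*)$.

The set $S(z')$ moves with $z'$. Robinson points out that the usual primal-dual reformulation over a fixed set requires $Q$ to be a cone. If we keep all four unknowns $w=(x,y,p,q)$, however, the last condition in (3.9) says, for any $Q$, that $w$ lies in the fixed set

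$$\Gamma=\{(c,\nu)\mid \nu\in N_C(c)\}.$$

To treat the two equations, define the $C^1$ function

$$\Phi(w)=\bigl(f(x)+p+h_x(x)^{\top}q,\ \ h(x)-y\bigr).$$

By (2.7), the point $w_*=(c_*,\nu_*)$ lies in $\Gamma$ and $\Phi(w_*)=0$. Put $w'=(x',y_*,p_*,q')$, so that $\|w'-w_*\|=\|z'-z_*\|$, and let

$$J(z')=\Phi_w(w'),\qquad r(z')=J(z')(w'-w_*)-\Phi(w').$$

The two equations in (3.9) are precisely $\Phi(w')+J(z')(w-w')=0$. In terms of $d=w-w_*$, the system (3.9) is therefore

$$J(z')d=r(z'),\qquad d\in\Gamma-w_*. \tag{3.10}$$

As $z'\to z_*$, we have $J(z')\to J_*:=\Phi_w(w_*)$ and

$$r(z')=\int_0^1\bigl[\Phi_w(w')-\Phi_w(w_*+t(w'-w_*))\bigr](w'-w_*)\,dt=o(\|z'-z_*\|). \tag{3.11}$$

## 4. Convergence analysis

The argument has three parts. We first show that bijectivity of a linear map on a finite union of polyhedral cones survives small perturbations. Next we show that near the origin $\Gamma-w_*$ agrees with such a union, on which $J_*$ is bijective. The convergence theorem then follows from (3.10) and (3.11).

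LEMMA 4.1. *Let $D$ be a finite union of polyhedral convex cones, and let a linear map $J_*$ carry $D$ bijectively onto $\mathbb R^l$. There is $\mu>0$ such that every linear map $J$ with $\|J-J_*\|\le\mu$ carries $D$ bijectively onto $\mathbb R^l$ and satisfies*

$$\mu\|d-\tilde d\|\le\|J(d-\tilde d)\|\qquad\text{for all } d,\tilde d\in D. \tag{4.12}$$

*Proof.* The set $D-D$ is again a finite union of polyhedral convex cones, so it is closed. By injectivity, $J_*$ vanishes on it only at the origin. Compactness of the unit sphere gives $\mu>0$ with $\|J_*e\|\ge2\mu\|e\|$ for all $e\in D-D$, and (4.12) follows from the triangle inequality. For any $r\in\mathbb R^l$, the map

$$d\mapsto (J_*|_D)^{-1}\bigl(r+(J_*-J)d\bigr)$$

is a contraction of the closed set $D$ with modulus $1/2$, and its fixed point solves $Jd=r$. □

We shall apply this lemma with

$$\mathcal K=\{u\in\mathcal T\mid\langle\nu_*,u\rangle=0\},\qquad D=\{(u,v)\mid v\in N_{\mathcal K}(u)\}.$$

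This $D$ has the required form. Indeed, if $\mathcal K$ is defined by inequalities $\langle a_i,u\rangle\le0$, then $D$ is the union, over all index sets $I$, of the cones

$$\{u\in\mathcal K\mid\langle a_i,u\rangle=0\text{ for }i\in I\}\times\operatorname{cone}\{a_i\mid i\in I\}.$$

Part (c) of the next lemma is Robinson's reduction lemma; see [2, Lemma 2E.4] and [3, Theorem 3.1] for other proofs and its history. We describe $\mathcal K^\circ$ as in [3], but replace the active-set analysis there by a remark about an affine function of one variable.

LEMMA 4.2. *Assume (A1)–(A3). There is $\delta>0$ such that the following hold.*

*(a) $J_*$ carries $D$ bijectively onto $\mathbb R^{n+m}$.*

*(b) If $(u,v)\in\Gamma-w_*$ and $\|u\|<\delta$, then $(0,v)\in D$.*

*(c) The sets $\Gamma-w_*$ and $D$ have the same points of norm less than $\delta$.*

*Proof.* (a) With $u=(\xi,\eta)$, the equation $J_*(u,v)=(a,b)$ reads

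$$L\xi+E^{\top}v=a,\qquad Gu=b. \tag{4.13}$$

The subspace $M$ lies in $\mathcal T$ and is orthogonal to $\nu_*$, so it lies in $\mathcal K$. Hence $N_{\mathcal K}(u)$ is contained in $M^\perp$ and is unchanged when $u$ is translated by an element of $M$. After translating $u$ by $-G^-b$ and changing $a$ accordingly, we may suppose that $b=0$, that is, $u=E\xi$. We must then find $\xi$ and $v$ with

$$v\in N_{\mathcal K}(E\xi),\qquad E^{\top}v=a-L\xi .$$

By (2.7) we have $K=E^{-1}(\mathcal K)$, so by (2.3) such a $v$ exists exactly when $\xi$ solves (2.5). There is exactly one such $\xi$, and $v$ is unique because $E^{\top}$ is injective on $M^\perp$.

(b) By (2.4), $\mathcal K$ is the normal cone to $\mathcal T^\circ$ at $\nu_*$, so $\mathcal K^\circ$ is the tangent cone there. We can thus choose $\delta$ so that both inclusions

$$C-c_*\subset\mathcal T,\qquad \mathcal T^\circ-\nu_*\subset\mathcal K^\circ$$

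become equalities within the open ball of radius $2\delta$ about the origin. For $\|u\|<\delta$, the condition $(u,v)\in\Gamma-w_*$ then means $\nu_*+v\in N_{\mathcal T}(u)$. It implies $v\in\mathcal T^\circ-\nu_*\subset\mathcal K^\circ=N_{\mathcal K}(0)$.

(c) Let $\|(u,v)\|<\delta$. Membership in either set requires $u\in\mathcal T$ and $v\in\mathcal K^\circ$, so assume both. Then $\nu_*+tv\in\mathcal T^\circ$ for $0\le t\le2$, and the affine function

$$\varphi(t)=\langle\nu_*+tv,u\rangle$$

is nonpositive on $[0,2]$. By (2.4), $(u,v)\in\Gamma-w_*$ means that $\varphi(1)=0$, while $(u,v)\in D$ means that $\varphi$ vanishes identically. For an affine function that is nonpositive on $[0,2]$, these conditions are equivalent. □

We can now prove the convergence theorem.

THEOREM 4.3. *Assume (A1)–(A3). There are neighborhoods $X_*$ of $x_*$ and $Z_*$ of $z_*$ with the following properties.*

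*(a) For each $z'\in Z_*$, the problem VI$(z')$ has exactly one solution $x(z')$ in $X_*$, and this solution has exactly one multiplier $q(z')$. The map $z(\cdot)=(x(\cdot),q(\cdot))$ fixes $z_*$ and satisfies $\|z(z')-z_*\|=o(\|z'-z_*\|)$.*

*(b) For each $z_0\in Z_*$, the sequence $z_{k+1}=z(z_k)$ stays in $Z_*$ and converges Q-superlinearly to $z_*$.*

*(c) If $f_x$ and $h_{xx}$ are Lipschitzian near $x_*$, then $Z_*$ can be chosen so that $z(\cdot)$ is Lipschitzian on it and $\|z(z')-z_*\|=O(\|z'-z_*\|^2)$. The convergence is then Q-quadratic.*

*Proof.* Take $\mu$ and $\delta$ from the two lemmas, and consider only $z'$ so near $z_*$ that $\|J(z')-J_*\|\le\mu$. By Lemma 4.1, the equation $J(z')d=r(z')$ has exactly one solution $d(z')$ in $D$. Since $0\in D$, (4.12) and (3.11) give

$$\|d(z')\|\le\mu^{-1}\|r(z')\|=o(\|z'-z_*\|). \tag{4.14}$$

For uniqueness, take any solution $x$ of VI$(z')$ with any multiplier, and let $(u,v)$ be the corresponding solution of (3.10). The vector $u=(x,H(x,z'))-c_*$ tends to zero as $(x,z')\to(x_*,z_*)$. Once $\|u\|<\delta$, Lemma 4.2(b) gives $(0,v)\in D$, and (4.12) yields

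$$\mu\|v\|\le\|J(z')(0,v)\|=\|r(z')-J(z')(u,0)\|.$$

The right side depends only on $(x,z')$, and it too tends to zero. So there are neighborhoods $X_*$ and $Z_*$ such that $\|(u,v)\|<\delta$ whenever $x\in X_*$ and $z'\in Z_*$. Then $(u,v)\in D$ by Lemma 4.2(c), and therefore $(u,v)=d(z')$.

For existence, keep $X_*$ fixed. By (4.14) we can shrink $Z_*$ to a ball about $z_*$ on which $\|d(z')\|\le\frac12\|z'-z_*\|<\delta$ and the $x$-component of $w_*+d(z')$ lies in $X_*$. By Lemma 4.2(c), $d(z')$ solves (3.10), so it supplies a solution $x(z')\in X_*$ and its multiplier $q(z')$.

The components of $z(z')-z_*$ are among those of $d(z')$, so $\|z(z')-z_*\|\le\|d(z')\|$. With (4.14) this proves (a). It also shows that each step at least halves the distance to $z_*$. The iterates therefore stay in $Z_*$ and converge to $z_*$, and (a) gives the rate in (b).

Under the hypothesis of (c), $\Phi_w$ is Lipschitzian near $w_*$. The integral in (3.11) is then $O(\|z'-z_*\|^2)$, and (4.14) gives the quadratic bound. Moreover, $J(\cdot)$ and $r(\cdot)$ are Lipschitzian near $z_*$ and $d(\cdot)$ is bounded there. By (4.12),

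$$\mu\|d(z')-d(z'')\|\le\|r(z')-r(z'')\|+\|J(z')-J(z'')\|\,\|d(z'')\|,$$

so $d(\cdot)$, and with it $z(\cdot)$, is Lipschitzian on a sufficiently small ball $Z_*$. □

Parts (a) and (b) contain [10, Theorem 4.3]. Part (a) also says that $x(\cdot)$ and $q(\cdot)$ have Fréchet derivative zero at $z_*$, and part (c) applies when $f$ is $C^2$ and $h$ is $C^3$. Thus [10, Theorems 4.1 and 4.2] follow as well.

## 5. Example

The example in [10] has

$$f(x)=(x_1-5,\ x_2),\qquad h(x)=x_1-\tfrac12x_2^2,\qquad P=\mathbb R^2,\qquad Q=(-\infty,0].$$

At $x_*=0$ we find $q_*=5$, $L=\operatorname{diag}(1,-4)$, $K=\{0\}\times\mathbb R$, and $L_K=L$. So (A1)–(A3) hold, although $L$ is negative definite on $K$.

For $z'=(s,t,\lambda)$ near $z_*$ the new multiplier is positive. The linearized constraint is therefore active, and (3.9) gives

$$x_2=\frac{(5-\lambda)t+t^3/2}{1-\lambda+t^2},\qquad x_1=tx_2-\tfrac12t^2,\qquad q=5-x_1 .$$

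For $z'=(0,t,5)$ we have $\|z'-z_*\|=|t|$ and $x_1=-t^2/2+O(t^4)$. Hence the exponent 2 in the one-step bound of Theorem 4.3(c) cannot be increased.

Finally, uniqueness of the iterates must be understood within $X_*$, here as in [10]. Take $f(x)=1-x$, $h(x)=x$, $P=[0,\infty)$, and $Q=\mathbb R$. The hypotheses hold at $x_*=0$, where $K=\{0\}$ and $L_K$ is the identity, but every subproblem also has the solution $x=1$.
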